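# On the Number of Second-Order Cones in Completely Positive Reformulations of QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract** The completely positive reformulation of a quadratically constrained quadratic program (QCQP) due to Bai, Mitchell and Pang is taken over a cone with one second-order factor for each convex quadratic constraint. We ask whether fewer factors suffice for an exact reformulation whose constraints do not depend on the objective function. In general they do not. For every $k\ge5$, quadratic optimization over a product of $k$ balls in $\mathbb R^3$ requires exactly $k$ factors. For every $k\ge2$, there is a compact problem over $k$ second-order cones that requires all $k$. These bounds hold whatever the dimensions of the factors, and with any number of additional nonnegative variables and semidefinite constraints. The proof rests on a piecewise description of quadratic constraints without Slater points over nonpolyhedral cones. From it we derive a lower bound on the number of factors in terms of the complex singular loci of nonnegative forms.

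**Keywords** QCQP · Completely Positive Representation · Second-Order Cone · Extended Formulation · Extremal Form

## 1 Introduction

A completely positive program over a cone $\mathcal K$ minimizes a linear function of a matrix that satisfies linear equations and is a sum of terms $zz^T$ with $z\in\mathcal K$. Burer [6] showed that mixed binary quadratic programs can be written in this form with $\mathcal K$ an orthant. Burer and Dong [7] treated bounded QCQPs by admitting second-order cones as factors of $\mathcal K$, and Bai, Mitchell and Pang [2] removed the boundedness assumption.

The construction in [2] distinguishes two kinds of quadratic constraint. A constraint $q(x)\le0$ with $q$ nonnegative over the linear and conic constraints has no Slater point, and it costs one linear equation. A convex quadratic constraint costs one second-order factor. Any number of constraints of the first kind can be merged into one [2, Lemma 1]. This paper asks whether constraints of the second kind can be merged as well. Could two large second-order cones, say, together with auxiliary variables and constraints without Slater points, do the work of arbitrarily many?

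The closest earlier results concern semidefinite representations. Scheiderer [18] found convex semialgebraic sets that are not projections of spectrahedra. Bodirsky, Kummer and Thom [4] showed that the copositive cone of order at least five is such a set, and Nishijima [14] extended this to copositive and completely positive cones over symmetric cones of rank at least five. These theorems do not bound the number of factors, since every semidefinite program is already a completely positive program over an orthant. The lower bounds of Averkov [1] and Saunderson [17] require blocks with short chains of faces, whereas our blocks have unrestricted size.

In Section 2 we define the least number of factors needed for a compact feasible set. As in [2, 6, 7], the constraints of the reformulation must serve for all quadratic objectives.

Over a polyhedral cone, a constraint without Slater points defines a finite union of polyhedra [2, Corollary 3]. Section 3 gives a counterpart for $k$ second-order factors. The pieces are $d$-parameter families of subspaces cut by $e$ quadratic equations, with $d+e\le k$. The bound survives any number of further constraints without Slater points.

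Section 4 turns this into an obstruction. Suppose a reformulation with $k\ge1$ factors exists. Then, at a suitable point, the leading term of every valid quadratic inequality that is tight there is a sum of nonnegative forms, each singular in complex codimension at most $k$. The method of examining leading terms at a generic point is Scheiderer's [18]; see also Fawzi [10]. The codimension bound takes the place of his sums of squares.

In Section 5 we show that $k\ge5$ balls in $\mathbb R^3$ need $k$ factors, and we construct a problem over $k\ge3$ second-order cones that needs $k$ factors. Section 6 treats $k=2$ by a separate argument.

In summary, each second-order factor from the second onward strictly enlarges the class of problems that can be reformulated. For compact problems with at least five convex quadratic constraints, the count in [2] is optimal in the worst case. With at least five arbitrary quadratic constraints it is optimal to within one factor.

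## 2 Lifts of Quadratic Problems

A cone is a nonempty set closed under multiplication by nonnegative scalars; it need not be convex. For a cone $\mathcal K$, let $\mathcal{CP}(\mathcal K)$ be the set of finite sums of matrices $zz^T$ with $z\in\mathcal K$. A second-order cone is a cone linearly isomorphic to some $\{(t,x):\|x\|\le t\}$. For a nonempty compact set $\Gamma\subset\mathbb R^n$, put

$$\Gamma^+\triangleq\operatorname{conv}\left\{\begin{pmatrix}1&x^T\\x&xx^T\end{pmatrix}:x\in\Gamma\right\}.$$

Quadratic functions on $\Gamma$ correspond to linear functions on $\Gamma^+$.

**Definition 1** A *lift* of $\Gamma$ over the cones $\mathcal K_1,\dots,\mathcal K_p$ is a representation

$$\Gamma^+=\pi\big(\mathcal A\cap(\mathcal{CP}(\mathcal K_1)\times\dots\times\mathcal{CP}(\mathcal K_p))\big),\tag{1}$$

where $\mathcal A$ is an affine space and $\pi$ is an affine map. We write $\operatorname{soc}(\Gamma)$ for the least $k$ such that $\Gamma$ has a lift in which each $\mathcal K_i$ is the product of an orthant and at most $k$ second-order cones.

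The number of blocks and all dimensions are unrestricted. Semidefinite constraints cost nothing, because the semidefinite cone $\mathcal S^m_+$ is a linear image of $\mathcal{CP}(\mathbb R^{2m}_+)$.

Equation (1) holds exactly when, for every quadratic objective, the program on the right has the correct optimal value and attains it. Indeed, correct values force the right side to lie in $\Gamma^+$. Attainment for the objectives $\|x-\bar x\|^2$, $\bar x\in\Gamma$, forces it to contain every generator of $\Gamma^+$.

The following upper bounds restate the constructions of [2, 7].

**Proposition 1** *Let $\Gamma$ be nonempty and compact.*

1. *Suppose $\Gamma=\{x\in\mathcal K\cap\mathcal M:q(x)\le0\}$, where $\mathcal K$ is the product of an orthant and $k$ second-order cones, $\mathcal M$ is an affine space, and the quadratic $q$ is nonnegative on $\mathcal K\cap\mathcal M$. Then $\operatorname{soc}(\Gamma)\le k$.*
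2. *Suppose $\Gamma$ is defined by linear constraints, $J$ convex quadratic inequalities, and an inequality $q\le0$ with $q$ quadratic and nonnegative over the other constraints. Then $\operatorname{soc}(\Gamma)\le J$.*
3. *Suppose $\Gamma$ is defined by linear constraints and $I$ quadratic inequalities. Then $\operatorname{soc}(\Gamma)\le I+1$.*

*Proof* In part 1, we may assume $\mathcal K\cap\mathcal M$ is compact, by adding a bounding box with slack variables. Write $\mathcal M=\{x:Ax=b\}$. By [2, Proposition 3], $\Gamma^+$ then consists of the matrices $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)\in\mathcal{CP}(\mathbb R_+\times\mathcal K)$ that satisfy $Ax=b$, $\operatorname{diag}(AXA^T)=b\circ b$, and the linearization of $q=0$.

Part 2 follows because a convex quadratic inequality defines an affine preimage of a second-order cone. For part 3, add a variable $s$ with the constraints $\|x\|^2\le s$ and $s-\|x\|^2\le0$. Then make each original constraint convex by adding a large multiple of $\|x\|^2-s$, and apply part 2. □

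Problems of the form in part 1 are called nSp0-QCQPs in [2].

## 3 Piecewise Structure without Slater Points

A Nash function is an analytic semialgebraic function. We use three standard facts [3]. Finitely many semialgebraic sets have a common finite partition into cells, each Nash diffeomorphic to an open cube. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is Nash on a dense open subset.

**Definition 2** Let $\Omega\subseteq\mathbb R^d$ and $O\subseteq\Omega\times\mathbb R^m$ be open semialgebraic sets. Let $A(\lambda)$ and the symmetric matrices $G_1(\lambda),\dots,G_e(\lambda)$ have Nash entries on $\Omega$. The set

$$\mathcal S=\{(\lambda,w)\in O:\ w^TG_j(\lambda)w=0,\ j=1,\dots,e\}$$

is a *sheet of type* $(d,e)$, and its *image* is $\{A(\lambda)w:(\lambda,w)\in\mathcal S\}$. The sheet is *regular* if the vectors $G_j(\lambda)w$ are linearly independent at each of its points. The *width* of a set is the least $k$ such that the set is a finite union of images of sheets with $d+e\le k$.

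*Example 1* The following bounds come directly from the definition.

- A polyhedral cone has width $0$, since it is the union of the relative interiors of its faces.
- A second-order cone has width at most $1$, since its boundary without the origin is a sheet of type $(0,1)$.
- A semialgebraic convex cone in $\mathbb R^3$ has width at most $1$, since its boundary rays form families with at most one parameter.
- The cone $\mathcal S^m_+$ has width at most $\lfloor m^2/4\rfloor$. Up to a permutation, its matrices of rank $r$ are $\binom{I}{\Lambda}W\binom{I}{\Lambda}^T$ with $W\succ0$, and these form the image of a sheet of type $(r(m-r),0)$.

The width of a product is at most the sum of the widths of its factors. The width of a finite union is at most the largest width of its members. □

We parametrize critical points by their Lagrange multipliers, a device also used in algorithms for few quadratic equations [12]. The point of the next lemma is that each multiplier that becomes a free parameter uses up one equation.

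**Lemma 1** *Let $\mathcal S$ be a sheet of type $(d,e)$ and let $G_0(\lambda)$ be a further symmetric Nash matrix. The image of*

$$\mathcal S_0=\{(\lambda,w)\in\mathcal S:\ G_0(\lambda)w\in\operatorname{span}(G_1(\lambda)w,\dots,G_e(\lambda)w)\}$$

*has width at most $d+e$.*

*Proof* Put $H(\lambda,\mu)=G_0(\lambda)-\sum_{j\ge1}\mu_jG_j(\lambda)$. Partition $\Omega\times\mathbb R^e$ into cells on each of which two things hold. First, $H$ has constant rank, witnessed by a fixed submatrix. Second, a fixed subset of the forms $G_1,\dots,G_e$, restricted to $\ker H$, is a basis for the span of all $e$ restrictions.

Consider a cell of dimension $d'$, on which this subset has $e'$ elements. By Cramer's rule, there is a Nash matrix $P$ on the cell whose columns are a basis of $\ker H$. Differentiate $HP=0$ along a tangent vector to the cell of the form $(0,\dot\mu)$, and multiply on the left by $P^T$. Since $P^TH=0$, we obtain

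$$\sum_j\dot\mu_jP^TG_jP=0.$$

Such tangent vectors form a space of dimension at least $d'-d$. Hence $e'\le e-(d'-d)$.

The cell, the open set $\{(\lambda,\mu,w'):(\lambda,Pw')\in O\}$, the matrix $AP$ and the $e'$ selected matrices $P^TG_jP$ define a sheet of type $(d',e')$. The union of the images of these sheets is the image of $\mathcal S_0$. □

**Lemma 2** *A set of width at most $k$ is a finite union of images of regular sheets with $d+e\le k$.*

*Proof* Use induction on $k$, noting that a sheet with $e=0$ is regular. The points of a sheet at which the vectors $G_jw$ are independent form a regular sheet. At any other point, some $G_jw$ lies in the span of the rest. The equation $w^TG_jw=0$ then follows from the other equations. Delete it and apply Lemma 1 with $G_0=G_j$. The image of these points has width at most $k-1$. □

**Theorem 1** *If $Z$ has width at most $k$ and the quadratic form $B$ is nonnegative on $Z$, then $\{z\in Z:B(z)=0\}$ has width at most $k$.*

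*Proof* By Lemma 2, it suffices to consider the image of one regular sheet $\mathcal S$. Identify $B$ with its matrix and put $G_0=A^TBA$. If $w^TG_0(\lambda)w=0$ at a point of $\mathcal S$, then $w$ minimizes this form on the fiber of $\mathcal S$ over $\lambda$. By regularity, Lagrange multipliers exist, so $(\lambda,w)\in\mathcal S_0$. Conversely, the form vanishes on $\mathcal S_0$. Lemma 1 completes the proof. □

## 4 An Obstruction to Completely Positive Representation

A lift gives a factorization of the valid inequalities, as in Gouveia, Parrilo and Thomas [11]. Lifts such as those of [2] have no strictly feasible point, so we first apply facial reduction [5]. Each reduction step imposes a constraint without Slater points, which is why Theorem 1 is needed.

Throughout this section, $\psi:U\to\Gamma$ is a Nash map on a nonempty open semialgebraic set $U$.

**Lemma 3** *Suppose $\Gamma$ has a lift over semialgebraic cones $\mathcal K_1,\dots,\mathcal K_p$. Place these cones in complementary coordinate subspaces and let $Z_0$ be their union. There are quadratic forms $B_1,\dots,B_t$ and sets*

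$$Z_s=\{z\in Z_{s-1}:B_s(z)=0\},\qquad B_s\ge0\text{ on }Z_{s-1},$$

*and finitely many semialgebraic maps $z_i:U\to Z_t$, with the following property. For every quadratic $q$ with $\min_\Gamma q=0$, there is a quadratic form $B$, nonnegative on $Z_t$, such that*

$$q(\psi(x))=\sum_iB(z_i(x))\qquad\text{for all }x\in U.\tag{2}$$

*Proof* The product in (1) is $\mathcal{CP}(Z_0)$, viewed as a cone of block diagonal matrices. Let $\mathcal F=\mathcal A\cap\mathcal{CP}(Z_0)$.

Suppose $\mathcal F=\mathcal A\cap\mathcal{CP}(Z_{s-1})$ misses the relative interior of $\mathcal{CP}(Z_{s-1})$. Take a proper supporting functional $B_s$ of this cone at a relative interior point of $\mathcal F$. It vanishes on $\mathcal F$. Thus $\mathcal F=\mathcal A\cap\mathcal{CP}(Z_s)$, and the dimension of the cone has dropped. After finitely many steps, $\mathcal A$ meets the relative interior of $\mathcal{CP}(Z_t)$.

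By Carathéodory's theorem and semialgebraic selection, we can choose maps $z_i:U\to Z_t$ such that $\sum_iz_i(x)z_i(x)^T$ belongs to $\mathcal F$ and is sent by $\pi$ to the generator of $\Gamma^+$ given by $\psi(x)$.

The quadratic $q$ gives an affine function $\ell$ that attains its minimum $0$ over $\mathcal F$ at some $X_0$. Since the relative interiors meet, the normal cone of $\mathcal F$ at $X_0$ is the sum of those of $\mathcal A$ and $\mathcal{CP}(Z_t)$ [16, Corollary 23.8.1]. Hence $\ell(X)=\langle B,X-X_0\rangle$ on $\mathcal A$, where $B$ is nonnegative on $Z_t$ and $\langle B,X_0\rangle=0$. This gives (2). □

We next examine a single term of (2). Real analytic germs are extended to complex arguments when we speak of their complex critical sets.

**Lemma 4** *Let $\mathcal S$ be a regular sheet of type $(d,e)$, and let $G_0(\lambda)$ be a symmetric Nash matrix. Suppose $b(\lambda,w)=w^TG_0(\lambda)w$ is nonnegative on $\mathcal S$ and vanishes at $p\in\mathcal S$. There are analytic coordinates $(s,t)$ on $\mathcal S$, centered at $p$, in which*

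$$b=\|s\|^2+\beta(t),$$

*where $\beta\ge0$ and the complex critical set of $\beta$ has codimension at most $d+e$ at the origin.*

*Proof* Assume $p=(0,w_0)$. After subtracting a constant linear combination of $G_1,\dots,G_e$ from $G_0$, the Lagrange condition reads $G_0(0)w_0=0$. By regularity, the tangent space $T$ of $\mathcal S$ at $p$ projects onto the $\lambda$-space. Since $db$ vanishes on $T$, the whole ambient gradient of $b$ vanishes at $p$.

Write the Taylor expansions at $p$ of $b$ and of the constraint map $g=(w^TG_jw)_{j\ge1}$ as

$$b=b^{(2)}+b^{(3)}+\cdots,\qquad g=g^{(1)}+g^{(2)}+\cdots.$$

The form $b^{(2)}$ is positive semidefinite on $T=\ker g^{(1)}$. Let $N\subseteq T$ be its null space. The Morse lemma with parameters gives the stated coordinates, with $t\in\mathbb R^{\dim N}$ and $\beta=b|_{s=0}\ge0$. The critical set of $b$ is $\{0\}$ times that of $\beta$. It remains to find a set of complex critical points of $b$ through $p$ that has dimension at least $\dim N-d-e$.

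For $\xi\in N$, the functional $\nabla b^{(2)}(\xi)$ vanishes on $T$. It therefore equals $\mu(\xi)^Tg^{(1)}$ for a unique $\mu(\xi)\in\mathbb R^e$, which is linear in $\xi$. A curve $p+\epsilon\xi+\epsilon^2\eta+\cdots$ in $\mathcal S$ satisfies $g^{(1)}(\eta)=-g^{(2)}(\xi)$. Along this curve $b$ is nonnegative and $O(\epsilon^3)$, so the coefficient of $\epsilon^3$ is zero:

$$b^{(3)}(\xi)=\mu(\xi)^Tg^{(2)}(\xi)\qquad\text{for all }\xi\in N.\tag{3}$$

Let $\lambda(\xi)$ be the $\lambda$-component of $\xi$. Let the map $\xi\mapsto(\lambda(\xi),\mu(\xi))$ on $N$ have rank $r$ and kernel $\{0\}\times E$. Put $R_i=\partial G_0/\partial\lambda_i(0)$. For $v\in E$ we have $(0,v)\in T$ and $\nabla b^{(2)}(0,v)=0$, so

$$w_0^TG_j(0)v=0,\qquad G_0(0)v=0,\qquad w_0^TR_iv=0.\tag{4}$$

Replace $\xi$ by $\xi+(0,v)$ in (3) and compare the terms of degree two in $v$:

$$\sum_i\lambda_i(\xi)\,v^TR_iv=\sum_j\mu_j(\xi)\,v^TG_j(0)v\qquad(\xi\in N,\ v\in E).$$

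Thus the $d+e$ forms $R_1,\dots,R_d,G_1(0),\dots,G_e(0)$ satisfy $r$ independent linear relations on $E$. Their common zero set $\Sigma$ in $E\otimes\mathbb C$ is a cone of dimension at least

$$\dim E-(d+e-r)=\dim N-d-e.$$

For $v\in\Sigma$, equations (4) show that $g$ and the ambient gradient of $b$ both vanish at $(0,w_0+v)$. These are the required critical points. □

Assign positive integer weights to the variables. A *weighted form* is a polynomial whose monomials all have the same weighted degree. The *initial form* $\operatorname{in}(f)$ of a nonzero analytic germ is its part of lowest weighted degree. For a nonconstant nonnegative weighted form $F$ in $n$ variables, define

$$\sigma(F)\triangleq\operatorname{codim}\{x\in\mathbb C^n:\nabla F(x)=0\}.$$

This set is invariant under weighted scaling, so each of its components contains the origin. A square has $\sigma=1$.

**Theorem 2** *Suppose $\Gamma$ has a lift over cones of width at most $k$, where $k\ge1$. Then there is a point $x^0\in U$ with the following property. Let $q$ be a quadratic that is nonnegative on $\Gamma$, and suppose $f(x)=q(\psi(x^0+x))$ is a nonzero germ with $f(0)=0$. For any choice of weights, $\operatorname{in}(f)$ is a sum of nonnegative weighted forms $G$ of the same weighted degree, each with $\sigma(G)\le k$.*

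*Proof* By Theorem 1, the set $Z_t$ of Lemma 3 has width at most $k$. By Lemma 2 and semialgebraic selection, there is a point $x^0$ near which each $z_i$ factors through a Nash map into a regular sheet with $d+e\le k$ whose image lies in $Z_t$. This point does not depend on $q$.

Every term of (2) vanishes at $x^0$. By Lemma 4, $f$ is a sum of squares of analytic germs and of nonnegative germs $h=\beta\circ\varphi$, with $\varphi$ analytic and $\varphi(0)=0$. Initial forms of nonnegative germs are nonnegative and cannot cancel. Hence $\operatorname{in}(f)$ is a sum of initial forms of some of these germs. It suffices to prove $\sigma(\operatorname{in}(h))\le k$ when $h\neq0$.

We use two facts about complex analytic germs [8]. Taking the preimage under a map of smooth germs does not increase codimension. A germ has the same dimension as its tangent cone.

By the first fact, the critical set of $h$ has codimension at most $k$. Let $\Phi$ raise each variable to the power given by its weight. The preimage of this critical set under $\Phi$ has a tangent cone $\Theta$ of codimension at most $k$. Each polynomial $(\partial_i\operatorname{in}(h))\circ\Phi$ is either zero or the lowest homogeneous part of $(\partial_ih)\circ\Phi$, so it vanishes on $\Theta$. Therefore $\nabla\operatorname{in}(h)$ vanishes on $\Phi(\Theta)$. This set has codimension at most $k$ because $\Phi$ is finite-to-one. □

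## 5 Specializations of Theorem 2

### 5.1 Products of balls

Let $k\ge5$ and $\theta=\pi/k$, and take indices modulo $k$. Let $C$ be the symmetric circulant matrix whose only nonzero entries are

$$C_{jj}=2+4\cos\theta\cos3\theta,\qquad C_{j,j\pm1}=-2(\cos\theta+\cos3\theta),\qquad C_{j,j\pm2}=1.$$

These matrices come from Hildebrand's work on copositive matrices with circulant zero patterns [13]. For $k=5$, $C$ is the Horn matrix. We include a proof of the properties we need.

**Lemma 5** *The matrix $C$ is copositive and nonsingular, with positive diagonal and exactly two negative eigenvalues. The $i$th column $a^i$ of $C^{-1}$ is zero in positions $i-1,i,i+1$ and positive elsewhere.*

*Proof* The eigenvalues of $C$ are the values of

$$c(\phi)=4(\cos\phi-\cos\theta)(\cos\phi-\cos3\theta)$$

at the even multiples of $\theta$ modulo $2\pi$. They are nonzero, and negative only at $\pm2\theta$. At the odd multiples of $\theta$, $c$ is nonnegative and has only four zeros.

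If $y$ is supported on $\{1,\dots,k-2\}$, then $c(\phi)\,|\sum_jy_je^{\mathrm ij\phi}|^2$ is a trigonometric polynomial of degree less than $k$. Its average over the even multiples of $\theta$, which is $y^TCy$, therefore equals its average over the odd multiples. Hence $C_{jj}>0$, and $C$ is positive semidefinite on any $k-2$ consecutive coordinates.

Put $a_j=\sin((j-1)\theta)\sin(j\theta)\sin((j+1)\theta)$ for $0\le j<k$. The same formula holds for the periodic extension on $-1\le j\le k+1$, and it is a linear combination of $\sin j\theta$ and $\sin3j\theta$. Thus $(Ca)_j=0$ for $1\le j<k$, while $(Ca)_0=2a_2>0$. This identifies the columns of $C^{-1}$.

Finally, let $y\ge0$. Since $a^i_i=0$, replacing $y$ by $y-ta^i$ lowers $y^TCy$ by $2ty_i$. Subtract the largest multiple of $a^0$ that keeps $y\ge0$, which leaves a zero in some position $i$. Do the same with $a^i$, which leaves a second zero. Now $y$ is the sum of two nonnegative vectors supported on the arcs between these zeros. The form is nonnegative on each of them, and the entries of $C$ joining the two arcs are nonnegative. Hence $C$ is copositive. □

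**Lemma 6** *Let $n\in\{1,2\}$ and $u=(u^1,\dots,u^k)\in(\mathbb R^n)^k$. Put $y_j=\|u^j\|^2$ and $F(u)=y^TCy$. Every quartic form $G$ with $0\le G\le F$ is a multiple of $F$. Moreover, $\sigma(F)\ge k$ if $n=2$, and $\sigma(F)\ge k-2$ if $n=1$.*

*Proof* For $s,t>0$, the vector $y=sa^i+ta^{i+1}$ satisfies $y^TCy=0$, and it is positive except in positions $i$ and $i+1$. Both $G$ and $\nabla G$ vanish at every $u$ that gives such a $y$. We show that the complex quartics with this vanishing property are the multiples of $F$.

These quartics form a space that is invariant under separate rotations of the blocks $u^j$, or under sign changes if $n=1$. The space is therefore spanned by elements $\chi(u)P(y)$, where $\chi$ is a monomial of degree $0$, $2$ or $4$. For $n=2$, we regard $u^j$ as a complex number, and $\chi$ contains at most one of $u^j$ and its conjugate for each $j$. For $n=1$, $\chi$ is squarefree.

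Let $m_i$ be the degree of $\chi$ in blocks $i$ and $i+1$ together, so that $\sum_im_i=2\deg\chi$. The vanishing of $\chi P$ and its gradient gives:

(i) if $m_i\le1$, then $P$ vanishes on $\operatorname{span}(a^i,a^{i+1})$;

(ii) if $m_i=0$, then so does $\partial P/\partial y_j$ for every $j\notin\{i,i+1\}$.

If $\deg\chi=4$, then $\sum m_i=8<2k$, so (i) applies for some $i$ and the constant $P$ is zero.

If $\deg\chi=2$, then some $m_i$ is zero. By (ii), the linear form $P$ involves at most two variables. By (i), $P(a^j)=0$ unless $m_{j-1}=m_j=2$, which happens for at most one $j$. So $P$ is a multiple of some $(Cy)_j$. This form involves at least three variables, and therefore $P=0$.

If $\chi=1$, write $P=y^TQy$ with $Q$ symmetric. Applying (ii) to $i-1$ and $i$ shows that $Qa^i$ is a multiple $\kappa_i$ of the $i$th unit vector. Symmetry gives $\kappa_ia^j_i=\kappa_ja^i_j$, so $\kappa_i=\kappa_j$ for nonadjacent $i$ and $j$. Since $k\ge5$, all $\kappa_i$ are equal, and $Q$ is a multiple of $C$.

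For the last assertion, $\nabla F=0$ means that $u^j=0$ or $(Cy)_j=0$ for each $j$. The singular set is thus the union, over index sets $S$, of

$$\{u:\ u^j=0\text{ for }j\notin S,\ \ C_{SS}\,y_S=0\}.$$

All complex fibers of $u\mapsto y$ have the same dimension, so this set has codimension $n(k-|S|)+\operatorname{rank}C_{SS}$. For $n=2$, use $\operatorname{rank}C_{SS}\ge k-2(k-|S|)$. For $n=1$, note that the nonsingular form $C$ vanishes identically on $\ker C_{SS}$. Since $C$ has two negative eigenvalues, this kernel has dimension at most two. □

**Theorem 3** *Let $k\ge5$, and let $\Gamma$ be the product of $k$ unit balls in $\mathbb R^m$. If $m\ge3$, then $\Gamma$ has no lift over cones of width less than $k$, and $\operatorname{soc}(\Gamma)=k$. If $m=2$, then $k-2\le\operatorname{soc}(\Gamma)\le k$.*

*Proof* The upper bounds are Proposition 1. A lift for $m>3$ projects to one for $m=3$, so assume $m=n+1$ with $n\in\{1,2\}$. Let $\psi$ be a product of stereographic charts of the $k$ spheres. Take $x^0$ from Theorem 2 and write $\psi(x^0)=(p^1,\dots,p^k)$.

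The affine functions $\ell_j(x)=1-\langle p^j,x^j\rangle$ are nonnegative on $\Gamma$. Hence so is the quadratic $q=\ell^TC\ell$. After a linear change of coordinates in each chart, $\ell_j$ has initial form $\|u^j\|^2$. Thus $q\circ\psi$ has initial form $F$. By Lemma 6, every summand provided by Theorem 2 is a multiple of $F$. The bounds on $\sigma(F)$ finish the proof. □

For $m=1$ the set is a box, and no second-order cone is needed.

### 5.2 An nSp0-QCQP over three or more cones

To reach values of $k$ below five, we use a constraint without Slater points that forces $k$ vectors onto a common ray. The construction is valid for all $k\ge2$ and $n\ge1$. Put $d=k-1$.

Let $T$ range over the symmetric tensors of order six on $\mathbb R^k$ with values in $\mathbb R^{1+n}$, with the Frobenius norm. Consider the second-order cone

$$\mathcal L=\{(r,s,T):\ r,s\ge0,\ \|T\|^2\le rs\}.$$

For points $\omega^i=(r^i,s^i,T^i)\in\mathcal L$, $i=0,\dots,d$, write $\omega=(r,s,T)$ for their sum. Define $\Gamma_{k,n}\subset\mathcal L^k$ by the quadratic constraint $rs-\|T\|^2\le0$ and the following linear equations:

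- $r+s=1$;
- the tensor $(T^0,\dots,T^d)$ of order seven is symmetric;
- $r$ equals the full trace $\sum_{a,b,c}T_{aabbcc}$ of the first of the $1+n$ components of $T$.

This is the compact feasible set of an nSp0-QCQP, so $\operatorname{soc}(\Gamma_{k,n})\le k$.

**Lemma 7** *Put $U=\mathbb R^d_{++}\times\mathbb R^n$ and $\rho(\lambda)=(1+\|\lambda\|^2)^3$. Let $\mathcal W$ be the space spanned by $\rho\|u\|^2$, the functions $\lambda_i\rho\|u\|^2$, and the polynomials of degree at most seven in $\lambda$ and at most one in $u$. There are Nash maps $\psi:U\to\Gamma_{k,n}$ and $\kappa:U\to\mathbb R_{++}$ with the following property. Whenever $f\ge0$ is a quadratic form in elements of $\mathcal W$, there is a quadratic $q$, nonnegative on $\Gamma_{k,n}$, with $q\circ\psi=\kappa^2f$.*

*Proof* With $\xi=(1,\lambda)$, define $\psi$ by

$$\omega^i=\kappa\,\xi_i\,\big(\rho,\ \rho(1+\|u\|^2),\ \xi^{\otimes6}\otimes(1,u)\big),\tag{5}$$

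where $\kappa$ is determined by $r+s=1$. These points are feasible, and their coordinates span $\kappa\mathcal W$. It suffices to show that they are dense in $\Gamma_{k,n}$.

At a feasible point, $\omega$ spans an extreme ray of $\mathcal L$. So $\omega^i=\xi_i\omega$ for some $\xi$ in the unit simplex. Symmetry of $\xi\otimes T$ gives $T=\xi^{\otimes6}\otimes(u_0,u')$, and the trace equation gives $r=\|\xi\|^6u_0$. If $r>0$, then $s=\|T\|^2/r$, and the point has the form (5) with $\rho=\|\xi\|^6$ and $u=u'/u_0$. If $r=0$, then $T=0$, and the point is a limit of such points as $\|u\|\to\infty$. Finally, $\xi$ can be approximated by positive vectors and rescaled. □

We use the Motzkin polynomial

$$M(\nu,\tau)=\nu^4\tau^2+\nu^2\tau^4-3\nu^2\tau^2+1.$$

It is nonnegative and is not a sum of squares, and every polynomial $G$ with $0\le G\le M$ is a multiple of $M$ [9]. We also use the fact that $0\le G\le F$ forces the Newton polytope of $G$ to lie in that of $F$ [15].

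Let $d\ge2$. Number the pairs $(l,c)$, with $l\in\{1,\dots,d\}$ and $c\in\{1,\dots,d+2\}$, by $j=1,\dots,p$. Put

$$\alpha_j(\lambda)=c^3\lambda_l^6-3c\,\lambda_1^2\lambda_2^2\lambda_l^2,\qquad\gamma(\lambda)=\lambda_1^6\lambda_2^6.$$

Divide $u$ into blocks $u^j\in\mathbb R^{n_j}$ and define

$$F(\lambda,u)=\|u\|^4+\sum_j\alpha_j(\lambda)\|u^j\|^2+\gamma(\lambda).\tag{6}$$

The arithmetic-geometric mean inequality gives $\alpha_j\ge-2\sqrt\gamma$, so $F\ge(\|u\|^2-\sqrt\gamma)^2\ge0$. With weight $1$ on $\lambda$ and weight $3$ on $u$, $F$ has weighted degree $12$.

**Lemma 8** *For suitable $n_1,\dots,n_p$, the form (6) is not a sum of nonnegative weighted forms $G$ of weighted degree $12$ with $\sigma(G)\le d$.*

*Proof* Choose $n_p,\dots,n_1$ in this order. Let $n_j$ exceed the number of monomials of weighted degree $9$ in $\lambda$, the blocks $u^{j+1},\dots,u^p$, and $j-1$ further variables of weight $3$. Suppose a decomposition exists, and take a summand $G$ with $G(\lambda,0)\not\equiv0$.

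We first restrict each block to a line. For $j=1,\dots,p$ in turn, substitute $u^j=v_je^j$, choosing the unit vector $e^j$ so that no term of degree one in $v_j$ remains. This imposes fewer than $n_j$ homogeneous linear equations on $e^j$, so it is possible. The resulting form $\bar G(\lambda,v)$ has $\sigma(\bar G)\le d$, because its singular set contains the intersection of that of $G$ with a subspace. Its only monomials involving more than one of the $v_j$ are the $v_i^2v_j^2$.

Now set all $v_i$ with $i\ne j$ to zero, and put

$$\nu=\frac{v_j}{\lambda_1\lambda_2\lambda_l},\qquad\tau=\frac{\lambda_l^2}{\lambda_1\lambda_2}.$$

On this subspace, $F/\gamma=M(\nu/\sqrt c,\,c\tau)$. The exponent vectors of $\nu$ and $\tau$ generate all integer points of their real span. By the Newton polytope inclusion, $\bar G/\gamma$ is therefore a polynomial in $\nu$ and $\tau$. Since $(\nu,\tau)$ ranges over a dense subset of $\mathbb R^2$, extremality of $M$ shows that $\bar G$ is a multiple of $F$ on this subspace. Setting $v_j=0$ shows that the multiple is positive and independent of $j$. After scaling,

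$$\bar G=y^TQy+\alpha(\lambda)^Ty+\gamma(\lambda),\qquad y_j=v_j^2,$$

where $Q$ is symmetric with unit diagonal.

Let $\Sigma$ be an irreducible component of the singular set of $\bar G$, of codimension at most $d$. Let $S$ consist of the $j$ for which $v_j\not\equiv0$ on $\Sigma$. At most $d$ indices are missing from $S$, so at least two values of $c$ remain for each $l$. Hence

(∗) the $\alpha_j$, $j\in S$, span the $2d$ monomials $\lambda_l^6$ and $\lambda_1^2\lambda_2^2\lambda_l^2$.

On $\Sigma$ we have

$$2Q_{SS}\,y_S=-\alpha_S(\lambda),\qquad D\alpha_S(\lambda)^Ty_S=-\nabla\gamma(\lambda).\tag{7}$$

Let $\Lambda$ be the closure of the projection of $\Sigma$ to $\mathbb C^d$, and let $\delta=\dim\Lambda$. Fix a generic $\lambda\in\Lambda$ and put $W=\operatorname{range}Q_{SS}+\operatorname{range}D\alpha_S(\lambda)$. By (7), the fiber of $\Sigma$ over $\lambda$ has dimension at most $p-\dim W$. Since $\dim\Sigma\ge p$, we get $\dim W\le\delta$.

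By (∗), the map $\alpha_S$ is finite-to-one, so $\alpha_S(\Lambda)$ has dimension $\delta$. By (7), it lies in $\operatorname{range}Q_{SS}\subseteq W$. It is therefore dense in $W$, and $W=\operatorname{range}Q_{SS}$.

As $Q$ has unit diagonal, no coordinate vanishes identically on $W$. So no $\alpha_j$ with $j\in S$ vanishes identically on $\Lambda$. It follows that all coordinates of the generic point $\lambda$ are nonzero, and by (∗), $D\alpha_S(\lambda)$ has rank $d$. Hence $\delta=d$ and $\Lambda=\mathbb C^d$. But then (∗) gives $\dim W\ge2d>\delta$, a contradiction. □

**Theorem 4** *For every $k\ge3$ there is an $n$ such that $\Gamma_{k,n}$ has no lift over cones of width less than $k$. In particular, $\operatorname{soc}(\Gamma_{k,n})=k$.*

*Proof* Take $n=\sum n_j$ from Lemma 8, and suppose there is a lift over cones of width at most $d=k-1$. Let $(\lambda^0,u^0)$ be the point given by Theorem 2 for the map $\psi$ of Lemma 7. Put

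$$f=F\big(\lambda-\lambda^0,\ \sqrt{\rho(\lambda)}\,(u-u^0)\big)\ge0.$$

Its first term is the square of $\rho\|u-u^0\|^2\in\mathcal W$. The other terms have degree at most $12$ in $\lambda$ and at most two in $u$. So Lemma 7 applies to $f$. The initial form of $\kappa^2f$ at $(\lambda^0,u^0)$ is $F$, up to a positive factor and a scaling of $u$. Theorem 2 now contradicts Lemma 8. □

### 5.3 General QCQPs and other cones

Theorem 3, Proposition 1 and Example 1 give the following two corollaries.

**Corollary 1** *For $J\ge5$, the largest value of $\operatorname{soc}(\Gamma)$ over the sets in part 2 of Proposition 1 is $J$. For $I\ge5$, its largest value over the sets in part 3 is $I$ or $I+1$.*

**Corollary 2** *Consider a lift of the product of $k\ge5$ balls in $\mathbb R^3$. Suppose each cone $\mathcal K_i$ is a product of an orthant, second-order cones, three-dimensional semialgebraic convex cones, and semidefinite cones. Then some $\mathcal K_i$ satisfies*

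$$a+\sum_j\lfloor m_j^2/4\rfloor\ge k,$$

*where $a$ counts its second-order and three-dimensional factors and the $m_j$ are the orders of its semidefinite factors.*

## 6 Problems over Two Cones

For $k=2$ we use a family of inequalities whose zeros merge, adapting a scaling argument of Scheiderer [18].

**Theorem 5** $\operatorname{soc}(\Gamma_{2,1})=2$.

*Proof* Suppose there is a lift in which each cone has at most one second-order factor. Apply Lemma 3 with the map $\psi$ of Lemma 7.

Shrink $U$ to a connected open set on which each $z_i$ is Nash, lies in one of the cones, and has constant support in the orthant. Shrinking further, we may assume that each $z_i$ is of one of two kinds. It is *flat* if its second-order component is absent, is always zero, is always interior, or stays on one open ray. It is *curved* if this component is a nonzero boundary point whose direction has a nowhere vanishing differential.

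Fix $z=z_i$, with values in the cone $\mathcal K$, and let $V$ be the span of $z(U)$. If $z$ is flat, put $Y=\mathcal K\cap V$. If $z$ is curved, let $g$ be the Lorentz bilinear form of the second-order factor and put $Y=\{w\in\mathcal K\cap V:g(w,w)=0\}$.

*Claim.* Let $B$ be a quadratic form that is nonnegative on $Y$ and vanishes at $w,w'\in z(U)$. If $z$ is curved, assume that the second-order components of $w$ and $w'$ have different directions. Then $B$ agrees on $Y$ with a positive semidefinite form on $V$.

In the flat case, $Y$ is a neighborhood of $w$ in $V$, so $B$ itself is positive semidefinite on $V$. In the curved case, $g(w,w')\ne0$. Thus $w$ and $w'$ are regular points of the quadric in $V$, and both are local minimizers of $B$ on it. Their multipliers $\mu$ and $\mu'$ satisfy

$$\mu\,g(w,w')=B(w,w')=\mu'g(w,w'),$$

so $\mu=\mu'$. By the second-order necessary condition, $B-\mu g$ is positive semidefinite on the hyperplane $g(w,\cdot)=0$ in $V$. Its kernel contains $w'$, which lies outside this hyperplane. So it is positive semidefinite on $V$, and the claim is proved.

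Apply the claim to $B_1,\dots,B_t$ in turn. If $Y\subseteq Z_{s-1}$, then $B_s$ agrees on $Y$ with a positive semidefinite form that vanishes on the spanning set $z(U)$. That form is zero, so $Y\subseteq Z_s$. Hence $Y\subseteq Z_t$.

Fix $x^0=(\lambda^0,u^0)\in U$ and put

$$f_\epsilon=M\Big(\frac{\sqrt{\rho(\lambda)}\,(u-u^0)}{\epsilon},\ \frac{\lambda-\lambda^0}{\epsilon}\Big).$$

Its first term is a multiple of the square of $(\lambda-\lambda^0)\rho\,(u-u^0)^2\in\mathcal W$. The other terms have degree at most ten in $\lambda$ and at most two in $u$. By Lemma 7, $\kappa^2f_\epsilon$ has a representation (2) for small $\epsilon$.

The four zeros of $f_\epsilon$ are $x^0+\epsilon(\pm1,\pm\rho(\lambda^0)^{-1/2})+O(\epsilon^2)$. For small $\epsilon$, each curved $z_i$ therefore has different directions at two of them. By the claim, $\kappa^2f_\epsilon$ is a sum of squares of functions from the span of the coordinates of the $z_i$. This span does not depend on $\epsilon$.

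Choose a basis $h_1,\dots,h_m$ of the span whose lowest homogeneous parts $\bar h_j$ at $x^0$ are linearly independent. Let $h^\epsilon(x)$ be the vector with entries $\epsilon^{-\deg\bar h_j}h_j(x^0+\epsilon x)$, so that $h^\epsilon\to\bar h$ uniformly on the unit disc. We have

$$(\kappa^2f_\epsilon)(x^0+\epsilon x)=h^\epsilon(x)^TP_\epsilon\,h^\epsilon(x),\qquad P_\epsilon\succeq0.$$

The left side converges uniformly to $\kappa(x^0)^2M(\sqrt{\rho(\lambda^0)}\,x_2,x_1)$. Integrating over the disc shows that $P_\epsilon$ is bounded, since $\int\bar h\bar h^T$ is positive definite. A convergent subsequence expresses $M$ as a sum of squares of polynomials, which is impossible. □

## 7 Conclusions and Future Work

Constraints without Slater points can be aggregated freely, but the second-order cones that accompany them cannot. By Theorems 4 and 5, for each $k\ge2$ some compact nSp0-QCQP has an exact objective-independent reformulation with $k$ second-order factors and none with fewer. For $k\ge5$ this already happens for $k$ uncoupled ball constraints in $\mathbb R^3$.

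The results say nothing about approximate reformulations or about reformulations tailored to one objective, and they do not compare one factor with none. We have not determined the exact count for products of discs, or for products of two, three or four balls. The remaining question about the construction of [2] is the one left by Corollary 1: is the extra cone that it uses to convexify indefinite constraints ever necessary when $I\ge5$? Theorem 2 cannot show that it is, because the homogenization of a set defined by linear constraints and $I$ quadratic inequalities has width at most $I$.
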